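\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\pow}{\mathrm{pow}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\QLQS}{\ensuremath{4\mathit{LQS}}}
\newcommand{\QLQSR}{\ensuremath{4\mathit{LQS}^{R}}}
\newcommand{\TLQSR}{\ensuremath{3\mathit{LQS}^{R}}}

\title{On the small model property for a 4-level quantified syllogistic:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cantone and Nicolosi
Asmundo that the four-sorted syllogistic $\QLQSR$ has a small model property,
and hence a solvable satisfiability problem. Inside a given model we find a
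copy of the first three levels of the powerset hierarchy over a small domain.
The copy is closed under pairing and contains all the witnesses required, so
that one induction on formulae completes the proof. We also show that one
clause in the original definition of the small model needs to be corrected,
and that our construction supplies the correction.
\end{abstract}

\section{Introduction}

Computable set theory looks for fragments of set theory, called
\emph{syllogistics}, whose satisfiability problem is solvable \cite{CFO89}. In
a \emph{stratified} syllogistic the variables are divided into sorts, which
stand for individuals, sets of individuals, sets of such sets, and so on.

The quantifier-free two-sorted case was treated in \cite{FO78}. Later, Cantone
and Nicolosi Asmundo studied the three-sorted language $\TLQSR$, which allows
restricted quantification \cite{CN3}, and a variant of it with finite
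enumerations \cite{CN15}. In \cite{CN4} they introduced $\QLQSR$, which has
four sorts and ordered pairs, and which has since been applied to description
logics \cite{CLNS15}. The main result of \cite{CN4} is that every satisfiable
$\QLQSR$-formula has a model of computably bounded finite size.

The argument of \cite{CN4} selects a finite part $D^*$ of the domain of a model
and \emph{relativizes} the model to it. The relativization depends on a list of
variables and on their values, so it is recomputed whenever a quantifier is
instantiated. This leads to a lemma with eight cases for atoms, three lemmas on
exchanging relativization with instantiation, and a separate argument for each
of the three levels of quantification, one of which is referred to \cite{CN3}.
The later proof for three sorts in \cite{CN15} follows the same plan.

In this paper we prove the small model property for the whole of $\QLQSR$ by a
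more direct route. We fix, once and for all, a copy of $D^*$, $\pow(D^*)$, and
$\pow(\pow(D^*))$ inside the given model. Since the isomorphism does not change
when variables are instantiated, no exchange lemmas are needed, and atoms and
universal quantifiers of all sorts are handled at once. It remains to check
that the copy contains witnesses for the existential quantifiers, which takes a
few lines.

Two earlier works are close to ours. The copy is the range of the embedding
that Dawar, Forster, and McKenzie \cite[Lemma~3.1]{DFM14} used to obtain
finitely generated models of $\exists^*\forall^*$ sentences of simple type
theory. Their result covers neither pair terms nor existential quantifiers
under universal ones, and both occur in $\QLQSR$. The ingredients of $D^*$, and
the case distinction for linked formulae in Lemma~\ref{witness}, come from
\cite{CN3,CN4}. Our contribution is to observe that, for such a $D^*$, the copy
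is closed under pairing, unpairing, and the choice of witnesses, and that this
replaces all the technical lemmas of \cite{CN4}. No result of these papers is
assumed below.

Our small model differs from that of \cite{CN4} on the variables of sort~3. In
Section~\ref{comparison} we show that a change there is necessary, and we
compare the two size bounds.\footnote{Statements about \cite{CN4}, and their
numbers, refer to the extended version.}

\section{The language $\QLQSR$}

We recall the definitions of \cite{CN4}, beginning with the unrestricted
language.

\subsection{The unrestricted language $\QLQS$}

\paragraph{Syntax of $\QLQS$.}
There are variables $X^i,Y^i,Z^i,\ldots$ of each sort $i=0,1,2,3$; those of
sort~0 are also written $x,y,z,\ldots$ The \emph{terms} are the variables and
the pair terms $\langle x,y\rangle$, which have sort~2. For $i=0,1,2$:
\begin{itemize}
\item an \emph{atom of level $i$} has the form $s=t$ or $s\in X^{i+1}$, where
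$s$ and $t$ are terms of sort $i$;
\item a \emph{purely universal formula of level $i+1$} has the form
$(\forall Z^i_1)\ldots(\forall Z^i_r)\varphi$, with $r\geq1$ distinct
quantified variables, where the \emph{matrix} $\varphi$ is a propositional
combination of atoms of any level and of purely universal formulae of level at
most $i$.
\end{itemize}
A \emph{$\QLQS$-formula} is a propositional combination of atoms and purely
universal formulae. The connectives are $\neg,\wedge,\vee$, the others being
abbreviations. An occurrence of a subformula is \emph{positive} or
\emph{negative} according as it lies under an even or an odd number of
negations.

\paragraph{Semantics of $\QLQS$.}
Write $\pow$ for the powerset operator, and put $\pow^0(D)=D$ and
$\pow^{i+1}(D)=\pow(\pow^i(D))$. An \emph{interpretation} $\M=(D,M)$ consists
of a nonempty \emph{domain} $D$ and a value $MX^i\in\pow^i(D)$ for each
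variable $X^i$. The term $\langle x,y\rangle$ denotes $\langle Mx,My\rangle$,
where $\langle u,v\rangle=\{\{u\},\{u,v\}\}$. The symbols $=$ and $\in$ have
their usual meaning, and quantifiers of sort $i$ range over all of
$\pow^i(D)$. We write $\M[V_1/a_1,\ldots,V_r/a_r]$ for the interpretation
obtained from $\M$ by giving each variable $V_j$ the value $a_j$.

\subsection{Characterizing $\QLQSR$}

A $\QLQS$-formula belongs to $\QLQSR$ if its purely universal subformulae obey
two restrictions.
\begin{description}
\item[Restr.\ I.] Suppose that $(\forall z_1)\ldots(\forall z_n)\varphi_0$
occurs negatively in the matrix of a formula
$(\forall Z^1_1)\ldots(\forall Z^1_m)\varphi_1$ of level~2. Then all atoms of
$\varphi_0$ have level~0, and every interpretation satisfies
\[
\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigwedge_{j=1}^m z_i\in Z^1_j\,.
\]
\item[Restr.\ II.] In the matrix of a formula of level~3, purely universal
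formulae of level~2 occur only positively. Those of level~1 which occur
negatively in this matrix, outside all purely universal formulae of level~2,
have the form
\[
(\forall z_1)\ldots(\forall z_n)\,\neg\bigwedge_{i=1}^n\bigwedge_{j=1}^n
\langle z_i,z_j\rangle=Y^2_{ij}\,.
\]
\end{description}

\section{The satisfiability problem for $\QLQSR$-formulae}\label{sat}

The proof has two parts:
\begin{enumerate}[(i)]
\item we put formulae in a normal form which displays their existential
quantifiers;
\item we turn any model of a normalized formula into a model of bounded size.
\end{enumerate}

\subsection{Normalized formulae}

Let $\psi_0$ be a $\QLQSR$-formula. Rename its bound variables so that no
variable is bound twice, or is both bound and free. Push all negations down to
the atoms. Each quantifier prefix then becomes a \emph{block} of universal or
of existential quantifiers, according as it occurred positively or negatively.
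Finally, erase every existential block which is not in the scope of a universal
one, leaving its variables free. We call the resulting formula $\psi$
\emph{normalized}.

The erased quantifiers could instead have been moved to the front without
changing the meaning of the formula. Hence $\psi_0$ and $\psi$ have models over
exactly the same domains.

\begin{lemma}\label{shape}
Each existential block of $\psi$ begins a subformula
$\varepsilon\equiv(\exists z_1)\ldots(\exists z_n)\theta$, with $\theta$
quantifier-free, of one of two types:
\begin{itemize}
\item[\rm(L)] $\varepsilon$ is \emph{linked} to some variables
$Z^1_1,\ldots,Z^1_m$, that is, $\theta$ implies $z_i\in Z^1_j$ for all $i,j$,
and every other free variable of $\varepsilon$ is free in $\psi$;
\item[\rm(P)] for each $i$ there is a variable $Y^2_i$ such that $\theta$
implies $\langle z_i,z_i\rangle=Y^2_i$.
\end{itemize}
\end{lemma}

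\begin{proof}
Take the innermost universal block above the given existential block. In
$\psi_0$, the latter occurred negatively in the matrix of the former. If the
universal block has level~2, Restriction~I gives (L); for the condition on free
variables, note that $\theta$ involves only sorts 0 and~1, whereas a block
further up can only bind sort~2. If the universal block has level~3, then by
Restriction~II all blocks of level~2 below it are universal. So the existential
block has level~1 and, by the choice of the universal block, lies below none of
them. Restriction~II now gives (P).
\end{proof}

We call these formulae $\varepsilon$ the \emph{existential subformulae} of
$\psi$. A \emph{witness} for $\varepsilon$ in an interpretation $\N$ is a tuple
$(u_1,\ldots,u_n)$ such that $\N[z_1/u_1,\ldots,z_n/u_n]\models\theta$.

\subsection{A small model property for normalized formulae}

Fix a normalized formula $\psi$ and a model $\M=(D,M)$ of it. For $i=0,1,2$,
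let $v_i$ be the number of free variables of sort $i$ in $\psi$, and let $F_i$
be the set of their values in $\M$.

\subsubsection{Construction of the universe $D^*$}

The \emph{trace} of a set $X$ on a set $S$ is $X\cap S$. We say that $S$
\emph{resolves} a family $A$ of sets if
\begin{enumerate}[(A)]
\item distinct members of $A$ have distinct traces on $S$, and
\item every member of $A$ whose trace on $S$ has at most two elements is equal
to that trace.
\end{enumerate}
In this case every superset of $S$ resolves $A$ too. The next lemma is a
variant of the familiar fact that $r\geq1$ sets can be told apart by $r-1$
points \cite{Bon72,PPR97}.

\begin{lemma}\label{resolve}
Every finite family $A$ of subsets of a set $E$ is resolved by some
$S\subseteq E$ with $|S|\leq3|A|$.
\end{lemma}

\begin{proof}
The empty set resolves the empty family. Suppose that $S$ resolves $A$, and let
us add to $A$ a new set $X$. At most one $Y\in A$ has the same trace on $S$ as
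$X$. It suffices to enlarge $S$ so that it contains $\min(3,|X|)$ points of $X$
and, if $Y$ exists, a point on which $X$ and $Y$ differ. If $X$ meets $S$, this
takes at most $2+1$ new points. Otherwise $Y$, if it exists, is empty by (B),
and $\min(3,|X|)$ points of $X$ serve both purposes.
\end{proof}

We obtain $D^*$ in three steps, using Lemma~\ref{resolve} in the first and the
last.
\begin{description}
\item[Step 1:] Put $A_2=F_2$. Add at most $3v_2$ subsets of $D$ to $F_1$, so as
to get a set $A_1$ which resolves $A_2$.
\item[Step 2:] For each subformula $\varepsilon$ of type (L), linked to
$Z^1_1,\ldots,Z^1_m$, and each choice of $U_1,\ldots,U_m\in A_1$, select one
witness for $\varepsilon$ in $\M[Z^1_1/U_1,\ldots,Z^1_m/U_m]$, if there is any.
Let $W$ be the set of all components of the selected witnesses.
\item[Step 3:] Add at most $3|A_1|$ elements of $D$ to $F_0\cup W$, so as to
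get a set $D^*$ which resolves $A_1$. Should $D^*$ be empty, add any one
element of $D$.
\end{description}
Suppose that $\psi$ has $\ell$ subformulae of type (L), each of which binds at
most $\bar n$ variables and is linked to at most $\bar m$ variables. Since
$|A_1|\leq v_1+3v_2$, we have
\begin{equation}\label{bound}
|D^*|\leq\max\bigl\{1,\;v_0+3v_1+9v_2+\ell\,\bar n\,(v_1+3v_2)^{\bar m}\bigr\}.
\end{equation}

\subsubsection{Collapsed interpretations}

Define sets $B_i\subseteq\pow^i(D)$ by $B_0=D^*$, $B_3=\pow^3(D)$, and
\begin{equation}\label{defB}
B_{i+1}=A_{i+1}\cup\bigl(\pow(B_i)\setminus\{X\cap B_i:X\in A_{i+1}\}\bigr)
\qquad(i=0,1).
\end{equation}
In words, $B_{i+1}$ is the powerset of $B_i$ in which each member of $A_{i+1}$
has taken the place of its own trace. We have $F_i\subseteq B_i$ for $i\leq2$.
Moreover, $B_0$ resolves $A_1$, and $B_1\supseteq A_1$ resolves $A_2$.

As in the Mostowski collapse, define maps $\pi_i:B_i\to\pow^i(D^*)$ by
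\[
\pi_0(u)=u,\qquad
\pi_{i+1}(Y)=\{\pi_i(X):X\in Y\cap B_i\}\qquad(i=0,1,2).
\]

\begin{definition}
An interpretation $\N=(D,N)$ is \emph{admissible} if it agrees with $\M$ on the
free variables of $\psi$ and $NX^i\in B_i$ for every variable $X^i$. Its
\emph{collapse} is the interpretation $\N^*=(D^*,N^*)$ given by
$N^*X^i=\pi_i(NX^i)$.
\end{definition}

Every $B_i$ is nonempty, so we can make $\M$ admissible by changing its values
on variables that are not free in $\psi$. All admissible interpretations
satisfy $\psi$.

\subsection{Soundness of the collapse}

Theorem~\ref{main} below rests on two lemmas. The first says that the collapse
respects equality, membership, and pairing. The second says that witnesses can
be found in $D^*$.

\begin{lemma}\label{iso}
The following hold.
\begin{enumerate}[\rm(a)]
\item For $i\leq2$, the map $\pi_i:B_i\to\pow^i(D^*)$ is a bijection, and for
$X\in B_i$ and $Y\in B_{i+1}$ we have $X\in Y$ iff $\pi_i(X)\in\pi_{i+1}(Y)$.
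\item For $u,v\in D$, we have $\langle u,v\rangle\in B_2$ iff $u,v\in D^*$. In
that case $\pi_2(\langle u,v\rangle)=\langle u,v\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $i\leq1$. By (A) and (\ref{defB}), each subset of $B_i$ is the trace on
$B_i$ of exactly one member of $B_{i+1}$. Hence $\pi_{i+1}$ is a bijection
whenever $\pi_i$ is, and $\pi_0$ is the identity. The claim on membership
follows from the definition of $\pi_{i+1}$ and the injectivity of $\pi_i$, for
each $i\leq 2$.

(b) Let $i\leq1$. By (B) and (\ref{defB}), a member of $B_{i+1}$ whose trace on
$B_i$ has at most two elements is equal to that trace. As every subset of $B_i$
is the trace of a member of $B_{i+1}$, a set with at most two elements belongs
to $B_{i+1}$ iff it is included in $B_i$. Therefore
\[
\{\{u\},\{u,v\}\}\in B_2
\iff\{u\},\{u,v\}\in B_1
\iff u,v\in D^*.
\]
When these conditions hold, $\pi_1$ fixes $\{u\}$ and $\{u,v\}$, and so $\pi_2$
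fixes $\langle u,v\rangle$.
\end{proof}

\begin{lemma}\label{witness}
If an admissible interpretation $\N$ satisfies an existential subformula
$\varepsilon$ of $\psi$, then $\varepsilon$ has a witness in $\N$ whose
components all lie in $D^*$.
\end{lemma}

\begin{proof}
Let $(u_1,\ldots,u_n)$ be any witness. If $\varepsilon$ has type (P), then
$\langle u_i,u_i\rangle=NY^2_i\in B_2$ for each $i$, so $u_i\in D^*$ by
Lemma~\ref{iso}(b).

Let $\varepsilon$ have type (L). If some $NZ^1_j$ is not in $A_1$, then it is a
subset of $D^*$ by (\ref{defB}), and it contains every $u_i$. Otherwise all the
$NZ^1_j$ are in $A_1$. Since $\N$ agrees with
$\M[Z^1_1/NZ^1_1,\ldots,Z^1_m/NZ^1_m]$ on the free variables of $\varepsilon$,
Step~2 has selected a witness for $\varepsilon$ in $\N$, with components in
$W\subseteq D^*$.
\end{proof}

The main result now follows by an induction in the style of the Tarski--Vaught
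test.

\begin{theorem}\label{main}
Let $\M=(D,M)$ be a model of a normalized formula $\psi$. Then the collapse of
every admissible interpretation satisfies $\psi$. In particular, $\psi$ has a
model whose domain $D^*\subseteq D$ obeys the bound~(\ref{bound}).
\end{theorem}

\begin{proof}
We show, by induction on the subformulae $\varphi$ of $\psi$ (existential
blocks being taken whole), that
\[
\N\models\varphi\ \Longrightarrow\ \N^*\models\varphi
\qquad\text{for every admissible }\N.
\]
Note that if $Z^i$ is bound in $\psi$ and $b\in B_i$, then $\N[Z^i/b]$ is
admissible, and its collapse is by definition $\N^*[Z^i/\pi_i(b)]$.
\begin{itemize}
\item By Lemma~\ref{iso}(b), every term $t$ of sort $i$ satisfies $Nt\in B_i$
and $N^*t=\pi_i(Nt)$. By Lemma~\ref{iso}(a), $\N$ and $\N^*$ thus satisfy the
same atoms. This settles atoms and negated atoms, and the steps for $\wedge$
and $\vee$ are immediate.
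\item Let $\N\models(\forall Z^i)\chi$, where $i\leq2$. By the inductive
hypothesis, $\N^*[Z^i/\pi_i(b)]\models\chi$ for all $b\in B_i$. As $\pi_i$ is
onto $\pow^i(D^*)$, we get $\N^*\models(\forall Z^i)\chi$.
\item Let $\N\models(\exists z_1)\ldots(\exists z_n)\theta$. By
Lemma~\ref{witness} there is a witness in $\N$ with components in $D^*$. By the
inductive hypothesis for $\theta$, it is also a witness in $\N^*$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}
Every satisfiable $\QLQSR$-formula has a finite model within the
bound~(\ref{bound}) for its normalized form. Thus $\QLQSR$ has a small model
property, and its satisfiability problem is solvable.
\end{corollary}

\begin{proof}
A formula and its normalized form have models over the same domains, so the
first claim follows from Theorem~\ref{main}. The bound is computable. For each
domain $\{1,\ldots,d\}$ within it, the free variables have finitely many
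possible values and all quantifiers range over finite sets. Exhaustive search
therefore decides satisfiability.
\end{proof}

\section{Comparison with the original construction}\label{comparison}

Nothing in this section is needed for the proof above.

\subsection{The size of the universe}

In \cite{CN4} a bound is given for conjunctions of quantifier-free literals and
purely universal formulae, with bound variables renamed apart. It reads
\begin{equation}\label{old}
v_0+4v_1+16v_2-5+|\Phi|\,L_n\,(v_1+4v_2-1)^{L_m}.
\end{equation}
Here $\Phi$ is the set of purely universal formulae of level~1 occurring inside
those of level~2, $L_n$ is the greatest length of a prefix in $\Phi$, and $L_m$
is the greatest length of a prefix of level~2. The count behind (\ref{old})
presupposes $v_2\geq1$; for the formula $x=x$ it would give $-4$.

On such conjunctions our normalization erases no quantifier. We have
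$\ell\leq|\Phi|$ and can take $\bar n=L_n$ and $\bar m=L_m$. For $v_2\geq1$ we
also have $9v_2<16v_2-5$ and $3v_2\leq4v_2-1$, so that (\ref{bound}) is smaller
than (\ref{old}).

For an arbitrary $\QLQSR$-formula of length $s$, the bound (\ref{bound}) is
$2^{O(s\log s)}$. If the prefixes have length at most a constant $h$, it is
$O(s^{h+1})$, which is the estimate used in \cite{CN4} for the fragments
$(\QLQSR)^h$.

\subsection{Variables of sort 3}

On free variables of sorts 0, 1, and~2, the collapse is given by the same
formulae as the relativized interpretation of \cite[Definition~3.1]{CN4}.
Indeed, $\pi_1(X)=X\cap D^*$, and
\[
\pi_2(X)=\bigl((X\cap\pow(D^*))\setminus\{U\cap D^*:U\in A_1\}\bigr)
\cup\{U\cap D^*:U\in A_1\cap X\}.
\]
For sort~3, however, that definition sets
\begin{equation}\label{oldclause}
\begin{split}
M^*X^3={}&\bigl((MX^3\cap\pow^2(D^*))\setminus
\{M^*X^2:X^2\in\mathcal{V}'_2\}\bigr)\\
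&\cup\{M^*X^2:X^2\in\mathcal{V}'_2,\ MX^2\in MX^3\},
\end{split}
\end{equation}
where $\mathcal{V}'_2$ is the set of free variables of sort~2. This clause does
not always produce a model. Consider the $\QLQSR$-formula
\[
X^2=X^2\ \wedge\ (\forall Z^2)(X^1\in Z^2\rightarrow Z^2\in X^3).
\]
It is satisfied over an infinite domain $D$ by $MX^1=D$, $MX^2=\emptyset$, and
$MX^3=\{U\subseteq\pow(D):D\in U\}$. If $D^*$ is finite, no member of $MX^3$
lies in $\pow^2(D^*)$. Since also $MX^2\notin MX^3$, clause (\ref{oldclause})
yields $M^*X^3=\emptyset$. The value $\{M^*X^1\}$ for $Z^2$ then falsifies the
second conjunct.

So \cite[Theorem~3.1]{CN4}, which asserts that the relativized interpretation
is a model, cannot hold with (\ref{oldclause}) as written.
Theorem~\ref{main} is the corresponding statement with the clause
$M^*X^3=\pi_3(MX^3)$, and it yields the small model property and the
decidability result of \cite{CN4} in full.

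\section{Conclusions and future work}

We have derived the small model property of $\QLQSR$ from a single collapse and
a single induction. Restrictions I and~II enter only through Lemma~\ref{shape},
and their sole purpose is to make witnesses available in $D^*$. The proof of
Theorem~\ref{main} does not depend on the order in which universal quantifiers
of different sorts are nested. It would be interesting to know which further
kinds of existential subformulae admit an analogue of Lemma~\ref{witness}, and
in particular whether these include the constrained forms of relational
composition and general union proposed in \cite{CN4}.

\end{document}
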